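# Projective Splitting with Semidefinite Coupling for Sums of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projective splitting method of Eckstein and Svaiter finds a zero of a sum of $n$ maximal monotone operators in Hilbert space, when one exists. Its convergence theorem requires the matrices that couple the resolvent evaluations to be bounded and uniformly positive definite. We keep boundedness, but ask only that their symmetric parts dominate a fixed positive multiple of the centering matrix. The residuals are then square summable and all weak cluster points of the resolvent outputs are solutions, however the stepsizes, couplings and evaluation order vary within this class. The outputs converge weakly under any of three further conditions, which involve the matrices only through their row sums. This contains the original theorem, and it covers the Douglas–Rachford, Ryu and Malitsky–Tam methods. For a constant matrix, our hypothesis is necessary and sufficient for the method to solve every solvable problem. For paramonotone operators, including subdifferentials, we determine exactly which matrix sequences in the class guarantee weak convergence of the primal outputs for all admissible steplengths.

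## 1 Background and introduction

Let $T_1,\dots,T_n$, $n\ge2$, be maximal monotone operators on a real Hilbert space $\mathcal H$. We study methods that solve

$$0\in T_1(x)+\cdots+T_n(x)\tag{1}$$

using only the resolvents of the individual $T_i$.

Projective splitting was introduced by Eckstein and Svaiter, first for two operators [12] and then for any number [13]. Each iteration evaluates the $n$ resolvents, builds a halfspace containing all primal-dual solutions, and moves toward it. The stepsizes, the order of evaluation, and the weights with which earlier resolvent outputs enter later inputs are recorded in one $n\times n$ *coupling matrix* $L_k$. Writing $\operatorname{sym}L=\frac12(L+L^\top)$, the main result [13, Proposition 7] proves weak convergence when, for some $\zeta,\beta>0$,

$$\operatorname{sym}L_k\succeq\zeta I,\qquad\|L_k\|\le\beta\qquad\forall k\ge0.\tag{2}$$

It also assumes that $\mathcal H$ is finite-dimensional or that the sum in (1) is maximal. Bauschke [5] removed that assumption.

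Later work added linear compositions [2], asynchronous block iterations [11] and forward steps [15], with uncoupled evaluations of the operators. The two-operator complexity analysis of [19] allows coupling but keeps positive definiteness. Projective splitting can also be analyzed through resolvents with strongly monotone kernels [10, 14]. Throughout this literature, convergence is obtained by showing that the point being projected approaches a primal-dual solution.

A second family of methods includes Douglas–Rachford splitting [16], the methods of Ryu [21] and of Malitsky and Tam [20], and their graph and matrix generalizations [1, 9, 23]. Their coupling matrices have singular symmetric parts, so (2) excludes them. That Douglas–Rachford splitting is an excluded boundary case was already observed in [12]. These methods are analyzed as fixed-point iterations or degenerate proximal point methods [8], and their parameters are harder to vary. The variable-stepsize results [3, 4, 17, 18] keep the evaluation pattern fixed and impose summability conditions on the changes in the stepsize or metric.

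Here we extend the theorem of [13] to a class containing both families. Let $\mathbf 1=(1,\dots,1)^\top$ and $M=I-\frac1n\mathbf 1\mathbf 1^\top$. We replace (2) by

$$\operatorname{sym}L_k\succeq\zeta M,\qquad\|L_k\|\le\beta\qquad\forall k\ge0.\tag{3}$$

We also relax the error criterion and the steplength rule. Assuming (1) is solvable, we prove the following.

- Under (3) alone, the residuals are square summable and every weak cluster point of the resolvent outputs is a solution. The whole sequence converges weakly under conditions on the row sums $L_k\mathbf 1$. These hold automatically under (2), and also when the row sums are constant (Proposition 5).
- For paramonotone operators and matrices satisfying (3), an explicit condition on the row sums is necessary and sufficient for guaranteed weak convergence of the primal outputs under our steplength rule (Proposition 6).
- If a constant matrix satisfies (3) for no $\zeta>0$, the method stalls on a one-dimensional problem (Proposition 7). For general monotone operators, (3) and convergence of the matrices do not imply convergence of the outputs (Proposition 8).

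The main difficulty is that under (3) the projected point need not approach the solution set, so the usual Fejér argument is not enough. We isolate the component of this point that the resolvents do not see, and show that it has finite variation over the iterations at which the point stays away from the resolvent outputs.

Section 2 establishes estimates for a single separator, and Section 3 records the properties of the underlying projection iteration. Section 4 states the algorithm and proves convergence. Section 5 treats sharpness and special cases, and Section 6 concludes. Two appendices construct the counterexamples.

## 2 Separators from semidefinite couplings

Real $n\times n$ matrices act blockwise on $\mathcal H^n$. Matrix norm bounds and semidefinite inequalities remain valid for this action, as one sees by expanding in an orthonormal basis; see [13, Lemma 6]. For $a\in\mathbb R^n$, $d\in\mathcal H$ and $u\in\mathcal H^n$, we write $ad=(a_1d,\dots,a_nd)$, $a^\top u=\sum_ia_iu_i$ and $\bar u=\frac1n\mathbf 1^\top u$. The notation $y\in T(x)$ means $y_i\in T_i(x_i)$ for all $i$.

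Following [13], let $W=\{w\in\mathcal H^n\mid\mathbf 1^\top w=0\}$ and $V=\mathcal H\times W$, and define the extended solution set

$$S_{\rm e}=\{(z,w)\in V\mid w_i\in T_i(z),\ i=1,\dots,n\}.$$

A point $z$ solves (1) exactly when $(z,w)\in S_{\rm e}$ for some $w$. We use the following published result.

**Lemma 1** (Bauschke [5]) *Suppose $y^k\in T(x^k)$, $x^k\rightharpoonup\mathbf 1z$, $y^k\rightharpoonup w$, $Mx^k\to0$ and $\mathbf 1^\top y^k\to0$. Then $(z,w)\in S_{\rm e}$.*

Fix $\eta>0$ and a symmetric positive definite matrix $\Gamma$ with $\Gamma\mathbf 1=\mathbf 1$. Give $V$ the inner product

$$\langle(z,w),(z',w')\rangle_*=\eta^{-1}\langle z,z'\rangle+\langle w,\Gamma^{-1}w'\rangle.$$

On $\mathbb R^n$, we similarly set $\langle a,b\rangle_*=a^\top\Gamma^{-1}b$. The main algorithm of [13] has $\eta=1$ and $\Gamma=I$.

A pair $y\in T(x)$ defines the separator of [13], an affine function on $V$:

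$$\varphi(z,w)=\sum_{i=1}^n\langle z-x_i,y_i-w_i\rangle=\langle z,\mathbf 1^\top y\rangle+\langle w,Mx\rangle-\langle x,y\rangle.\tag{4}$$

Monotonicity gives $\varphi\le0$ on $S_{\rm e}$. The gradient for our inner product is

$$\nabla\varphi=(\eta\,\mathbf 1^\top y,\ \Gamma Mx).$$

If $\nabla\varphi=0$, then $(\bar x,y)\in S_{\rm e}$ and $\varphi\equiv0$.

Given $p=(z,w)\in V$, the scheme of [13] chooses a permutation $\pi$, stepsizes $\lambda_i>0$ and weights $\alpha_{ij}$. It then finds $y\in T(x)$ by solving, for $i=1,\dots,n$ in turn,

$$x_{\pi(i)}+\lambda_iy_{\pi(i)}=z+\sum_{j<i}\alpha_{ij}(x_{\pi(j)}-z)+\lambda_i(w_{\pi(i)}+\varepsilon_{\pi(i)}).$$

Each equation is one resolvent evaluation, with error $\lambda_i\varepsilon_{\pi(i)}$. The coupling matrix $L$ has entries $L_{\pi(i)\pi(i)}=1/\lambda_i$ and $L_{\pi(i)\pi(j)}=-\alpha_{ij}/\lambda_i$ for $j<i$, and zeros elsewhere. Thus the coupling matrices are the matrices with positive diagonal that are lower triangular after a reordering of the indices. The equations become

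$$y\in T(x),\qquad y+Lu=w+\varepsilon,\qquad\text{where }u=x-\mathbf 1z.\tag{5}$$

For a fixed $\sigma\in[0,1)$, we accept errors satisfying

$$\|\varepsilon\|\le\sigma\,\frac{\langle u,Lu\rangle}{\|u\|},\tag{6}$$

where $0/0=0$. The criterion of [13] is $\|\varepsilon\|\le\sigma\lambda_{\min}(\operatorname{sym}L)\|u\|$. It implies (6), and it would permit no error when $\operatorname{sym}L$ is singular.

Let $\mathcal L$ be the set of coupling matrices with $\operatorname{sym}L\succeq\zeta M$ and $\|L\|\le\beta$. For $L\in\mathcal L$, define the vector of row sums and the sum of all entries,

$$\ell=L\mathbf 1,\qquad s=\mathbf 1^\top L\mathbf 1\in[0,\beta n].$$

Throughout, $C$ denotes constants depending only on $n,\zeta,\beta,\eta,\Gamma$.

**Lemma 2** *If $L\in\mathcal L$, then $\zeta/2\le\|\ell\|\le\beta\sqrt n$. Moreover, whenever $y\in T(x)$ and $y'\in T(x')$,*

$$\|x-x'\|\le C\,\|y-y'+L(x-x')\|.$$

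*Proof.* Reorder the indices so that $L$ is lower triangular. We have $L_{ii}\ge\zeta M_{ii}\ge\zeta/2$ and $\ell_1=L_{11}$, which gives the lower bound on $\|\ell\|$. The upper bound is immediate.

Put $d=x-x'$ and $b=y-y'+Ld$. Taking the inner product of $b_i$ with $d_i$ and using monotonicity gives

$$\tfrac\zeta2\|d_i\|\le\|b_i\|+\beta\sum_{j<i}\|d_j\|.$$

Induction on $i$ completes the proof. □

**Lemma 3** *Let $L\in\mathcal L$ and $p=(z,w)\in V$, suppose (5) and (6) hold, and put $Q=\langle u,Lu\rangle$. Then*

$$\varphi(p)\ge(1-\sigma)Q\ge0,\tag{7}$$

$$\|Mx\|+\sqrt s\,\|u\|+\|\varepsilon\|+\|w-y-\ell\bar u\|+\|\mathbf 1^\top y\|\le C\sqrt Q,\tag{8}$$

$$\|\mathbf 1^\top y-\ell^\top Mx\|\le C\big(\sqrt{sQ}+\|\varepsilon\|\big),\tag{9}$$

$$\|u\|\,\|\mathbf 1^\top y-\ell^\top Mx\|\le CQ.\tag{10}$$

*In particular, $\varphi(p)\ge\xi\|\nabla\varphi\|_*^2$ for some $\xi>0$ depending only on $n,\zeta,\beta,\eta,\Gamma,\sigma$.*

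*Proof.* By (4) and (5), $\varphi(p)=\langle u,w-y\rangle=Q-\langle u,\varepsilon\rangle$. So (6) gives (7).

Put $B=\operatorname{sym}L$ and $m=Mx=Mu$, so that $u=\mathbf 1\bar u+m$. Since $\zeta\|m\|^2\le Q\le\beta\|u\|^2$, we have $\|m\|\le\sqrt{Q/\zeta}$ and, by (6), $\|\varepsilon\|\le\sqrt{\beta Q}$. The triangle inequality for the seminorm defined by $B$ gives

$$\sqrt s\,\|\bar u\|=\langle\mathbf 1\bar u,B\mathbf 1\bar u\rangle^{1/2}\le\sqrt Q+\sqrt\beta\,\|m\|\le C\sqrt Q.$$

As $s\le\beta n$, it follows that $\sqrt s\,\|u\|\le C\sqrt Q$. Also $w-y-\ell\bar u=Lm-\varepsilon$. This bounds the first four terms of (8).

Next, $\mathbf 1^\top w=0$ and $\mathbf 1^\top L=2\,\mathbf 1^\top B-\ell^\top$. Summing the components of (5) therefore yields

$$\mathbf 1^\top y-\ell^\top m=s\bar u-2\,\mathbf 1^\top Bu+\mathbf 1^\top\varepsilon.$$

The Cauchy–Schwarz inequality for $B$ gives $\|\mathbf 1^\top Bu\|\le\sqrt{sQ}$, and we have shown $s\|\bar u\|\le C\sqrt{sQ}$. This proves (9), which in turn bounds the last term of (8).

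Multiplying (9) by $\|u\|$, and using $\sqrt s\,\|u\|\le C\sqrt Q$ and (6), gives (10). The final assertion follows from (7) and (8). □

## 3 An abstract projection iteration

We first consider the update without specifying how the separators are chosen.

**Algorithm 1** *Fix $\underline\gamma>0$, $\overline\rho\in(0,2)$ and $p^0=(z^0,w^0)\in V$. For $k=0,1,\dots$:*

1. *Choose $y^k\in T(x^k)$, with separator $\varphi_k$, and a steplength $\gamma_k$ such that*
$$\gamma_k\ge\underline\gamma,\qquad\gamma_k\|\nabla\varphi_k\|_*^2\le\overline\rho\,\varphi_k(p^k).\tag{11}$$
2. *Set $p^{k+1}=p^k-\gamma_k\nabla\varphi_k$.*

For $p^*=(z^*,w^*)\in S_{\rm e}$, define

$$a_i^k(p^*)=\langle x_i^k-z^*,\,y_i^k-w_i^*\rangle\ge0.$$

The next result is the standard Fejér estimate, with these terms retained.

**Proposition 4** *Suppose $S_{\rm e}\neq\emptyset$. Every infinite run of Algorithm 1 has the following properties.*

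1. *For $p^*\in S_{\rm e}$, the sequence $\|p^k-p^*\|_*$ is nonincreasing, and*
$$\sum_k\gamma_k\varphi_k(p^k)\le\frac{\|p^0-p^*\|_*^2}{2-\overline\rho},\qquad\sum_k\|p^{k+1}-p^k\|_*^2<\infty,\qquad\sum_k\sum_i\gamma_ka_i^k(p^*)<\infty.$$
2. *For $q,q'\in S_{\rm e}$, the sequence $\langle p^k,q-q'\rangle_*$ converges. Hence $\{p^k\}$ has at most one weak cluster point in $S_{\rm e}$.*

*Proof.* Since $\varphi_k$ is affine and $\varphi_k(p^*)=-\sum_ia_i^k(p^*)$, expanding the square and using (11) gives

$$\|p^{k+1}-p^*\|_*^2\le\|p^k-p^*\|_*^2-(2-\overline\rho)\gamma_k\varphi_k(p^k)-2\gamma_k\sum_ia_i^k(p^*).$$

Also $\|p^{k+1}-p^k\|_*^2\le\overline\rho\gamma_k\varphi_k(p^k)$. Summation proves the first claim.

For the second, subtract the convergent sequences $\|p^k-q\|_*^2$ and $\|p^k-q'\|_*^2$. If $q$ and $q'$ are both weak cluster points, it follows that $\langle q-q',q-q'\rangle_*=0$. □

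## 4 A semidefinite projective splitting scheme

**Algorithm 2** *Fix $\sigma\in[0,1)$, $\underline\gamma>0$, $\overline\rho\in(0,2)$ and $p^0=(z^0,w^0)\in V$. For $k=0,1,\dots$:*

1. *Choose $L_k\in\mathcal L$. Find $x^k,y^k,\varepsilon^k$ satisfying (5) and (6) with $L=L_k$ and $(z,w)=(z^k,w^k)$.*
2. *Choose $\gamma_k$ satisfying (11), and set*
$$z^{k+1}=z^k-\gamma_k\eta\,\mathbf 1^\top y^k,\qquad w^{k+1}=w^k-\gamma_k\Gamma Mx^k.\tag{12}$$

By Lemma 3, any constant steplength in $(0,\overline\rho\xi]$ is admissible. So is the relaxed projection

$$\gamma_k=\rho_k\,\frac{\varphi_k(p^k)}{\|\nabla\varphi_k\|_*^2},\qquad0<\underline\rho\le\rho_k\le\overline\rho,\tag{13}$$

with $\underline\gamma=\underline\rho\xi$. If $\nabla\varphi_k=0$, then $\bar x^k$ solves (1) and one may stop. For the analysis we let the run continue, with any $\gamma_k\ge\underline\gamma$ and $p^{k+1}=p^k$.

We write $u^k,Q_k,\ell_k,s_k$ for the quantities of Section 2 at iteration $k$. Consider three alternative conditions:

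- **(C1)** There are $N\ge0$ and $c>0$ such that $s_k+\dots+s_{k+N}\ge c$ for all $k$.
- **(C2)** The space $\mathcal H$ is finite-dimensional and $\sum_ks_k=\infty$.
- **(C3)** There are $h_k\in\mathbb R^n$ and $c,g_k\ge0$ such that
$$\|\ell_k-h_k\|\le c\sqrt{s_k}+g_k,\qquad\sum_k\|h_{k+1}-h_k\|<\infty,\qquad\sum_kg_k^2<\infty.$$

The following is our main result.

**Proposition 5** *Suppose (1) has a solution, and consider any run of Algorithm 2.*

1. *The sequences $\{p^k\},\{x^k\},\{y^k\}$ are bounded, and for every $p^*\in S_{\rm e}$,*
$$\sum_{k=0}^\infty\Big(\|Mx^k\|^2+\|\mathbf 1^\top y^k\|^2\Big)\le\frac{C\,\|p^0-p^*\|_*^2}{\underline\gamma(1-\sigma)(2-\overline\rho)}.$$
*Every weak cluster point of $\{(\bar x^k,y^k)\}$ lies in $S_{\rm e}$. In particular, if (1) has only one solution, each $\{x_i^k\}$ converges weakly to it.*
2. *If (C1), (C2) or (C3) holds, there is $(z^\infty,w^\infty)\in S_{\rm e}$ such that $x_i^k\rightharpoonup z^\infty$ and $y_i^k\rightharpoonup w_i^\infty$ for all $i$. The sequence $\{p^k\}$ also converges weakly. Under (C1) or (C2), its limit is $(z^\infty,w^\infty)$.*

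*Proof.* Put $q^k=(\bar x^k,y^k)$. Proposition 4 and (7) give

$$\underline\gamma\sum_kQ_k\le\sum_k\gamma_kQ_k\le\frac{\|p^0-p^*\|_*^2}{(1-\sigma)(2-\overline\rho)}.\tag{14}$$

With (8), this proves the residual bound and shows that

$$\varepsilon^k\to0,\qquad\sum_ks_k\|u^k\|^2<\infty,\qquad\sum_k\|w^k-y^k-\ell_k\bar u^k\|^2<\infty.\tag{15}$$

The sequence $\{p^k\}$ is bounded by Proposition 4. Applying Lemma 2 to $(x^k,y^k)$ and $(\mathbf 1z^*,w^*)$ gives

$$\|x^k-\mathbf 1z^*\|\le C\,\|w^k-w^*+\ell_k(z^k-z^*)+\varepsilon^k\|.$$

So $\{x^k\}$ and $\{u^k\}$ are bounded, and by (5) so is $\{y^k\}$. Lemma 1 now completes the proof of the first part.

For the second part we use the following observation:

$$\text{if }j(k)\to\infty\text{ and }u^{j(k)}\to0,\text{ then }p^{j(k)}\text{ converges weakly to a point of }S_{\rm e}.\tag{16}$$

Indeed, (5) gives $p^{j(k)}-q^{j(k)}\to0$. Hence every weak cluster point of $\{p^{j(k)}\}$ lies in $S_{\rm e}$, and Proposition 4 allows only one such point.

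*Conditions (C1) and (C2).* We first find indices $j(k)\to\infty$ with

$$u^{j(k)}\to0,\qquad p^k-p^{j(k)}\to0.\tag{17}$$

Under (C1), choose $j(k)\in\{k,\dots,k+N\}$ with $s_{j(k)}\ge c/(N+1)$. Then (17) follows from (15) and $p^{k+1}-p^k\to0$.

Under (C2), (15) gives $\liminf\|u^k\|=0$, so we can choose $j(k)\to\infty$ with $u^{j(k)}\to0$. The convergence in (16) is now strong. By Fejér monotonicity the whole sequence $\{p^k\}$ has the same limit, and (17) follows.

In both cases, (16) and (17) give $p^k\rightharpoonup(z^\infty,w^\infty)\in S_{\rm e}$. Writing $j=j(k)$, we obtain from (5) that

$$y^k-y^j+L_k(x^k-x^j)=w^k-w^j+\ell_k(z^k-z^j)+\varepsilon^k-\varepsilon^j+(L_j-L_k)u^j\to0.$$

Lemma 2 yields $x^k-x^{j(k)}\to0$. Therefore $u^k\to0$ and $y^k-w^k\to0$, which proves the claims.

*Condition (C3).* Since $\|\ell_k-M\ell_k\|=s_k/\sqrt n\le\sqrt{\beta s_k}$, we may replace $h_k$ by $Mh_k$ after increasing $c$. So assume $\mathbf 1^\top h_k=0$. Let $h=\lim h_k$, and define

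$$\nu^k=\eta^{-1}z^k-h_k^\top\Gamma^{-1}w^k\in\mathcal H.$$

We claim that $\{\nu^k\}$ converges weakly. By (12),

$$\nu^{k+1}-\nu^k=-\gamma_k(\mathbf 1^\top y^k-\ell_k^\top Mx^k)-\gamma_k(\ell_k-h_k)^\top Mx^k-(h_{k+1}-h_k)^\top\Gamma^{-1}w^{k+1}.$$

Take norms and multiply by $\|u^k\|$. The first term is controlled by (10). For the second, (8) gives $\sqrt{s_k}\|u^k\|\|Mx^k\|\le CQ_k$, and (12) gives $\gamma_k\|Mx^k\|\le C\|p^{k+1}-p^k\|_*$. Since $\{u^k\}$ and $\{w^k\}$ are bounded, there is a constant $K$ such that

$$\|u^k\|\,\|\nu^{k+1}-\nu^k\|\le K\Big(\gamma_kQ_k+g_k\|p^{k+1}-p^k\|_*+\|h_{k+1}-h_k\|\Big).$$

The right side is summable by (14), Proposition 4, (C3) and the Cauchy–Schwarz inequality. Thus

$$R_k:=\sum_{j\ge k}\|u^j\|\,\|\nu^{j+1}-\nu^j\|\to0.$$

If $\liminf\|u^k\|>0$, then $\{\nu^k\}$ has finite variation and converges strongly. Otherwise, put $\delta_k=\sqrt{R_k}+1/(k+1)$, and let $j(k)$ be the first $j\ge k$ with $\|u^j\|<\delta_k$. Then

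$$\|\nu^k-\nu^{j(k)}\|\le R_k/\delta_k\to0.$$

By (16), $\{p^{j(k)}\}$ converges weakly, and hence so does $\{\nu^{j(k)}\}$. The claim follows.

Now consider the closed subspace $U=\{(d,-hd)\mid d\in\mathcal H\}$ of $V$. Since

$$\langle p^k,(d,-hd)\rangle_*=\langle\nu^k,d\rangle+o(1),$$

the inner product of $p^k$ with each element of $U$ converges. Moreover, (C3) and (15) give

$$(\ell_k-h)\bar u^k\to0,\qquad\text{and hence}\qquad q^k-p^k-(\bar u^k,-h\bar u^k)\to0.\tag{18}$$

Let $(p,q)$ and $(p',q')$ be weak cluster points of the bounded sequence $\{(p^k,q^k)\}$. Then $q,q'\in S_{\rm e}$, and (18) gives $q-p,\ q'-p'\in U$. Thus $p-p'\in(q-q')+U$. But $p-p'$ is orthogonal to $U$ by the preceding paragraph, and to $q-q'$ by Proposition 4. Therefore $p=p'$, and $q-q'=(d,-hd)$ for some $d\in\mathcal H$.

If $h\ne0$, some $h_i$ is positive because $\mathbf 1^\top h=0$. Monotonicity of $T_i$ gives $-h_i\|d\|^2\ge0$, so $d=0$. If $h=0$, then (18) and $\|\ell_k\|\ge\zeta/2$ give $\bar u^k\to0$, so $q=p=p'=q'$.

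In either case $\{(p^k,q^k)\}$ has a single weak cluster point, and so converges weakly. Since $Mx^k\to0$, each $\{x_i^k\}$ has the same weak limit as $\{\bar x^k\}$. □

Under (2) we have $s_k\ge n\zeta$, so (C1) holds. In that case $\nabla\varphi_k=0$ forces $u^k=0$ and $y^k=w^k$, so the reset performed in step 2 of [13, Algorithm 3] leaves $p^k$ unchanged. Proposition 5 therefore contains [13, Proposition 7], as strengthened in [5].

Under (C3), the limit of $\{p^k\}$ can lie outside $S_{\rm e}$. Take $T_i=I$, a constant $L$ with $s=0$, and $p^0=(d,-\ell d)$ with $d\ne0$. Exact evaluation gives $x^k=y^k=0$ and $p^k=p^0$ for all $k$, while $S_{\rm e}=\{0\}$.

For a large class of operators, we can replace the sufficient conditions by an exact one. A monotone operator $A$ is *paramonotone* if the relations $y\in A(x)$, $y'\in A(x')$ and $\langle x-x',y-y'\rangle=0$ imply $y\in A(x')$. Subdifferentials of closed proper convex functions have this property. It gives $S_{\rm e}$ a product structure, a fact we borrow from [6].

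Let $\vartheta_k\in[0,\pi]$ be the Euclidean angle between $\ell_k$ and $\ell_{k+1}$, and consider:

- **(P1)** $\sum_k(s_k+\sin^2\vartheta_k)=\infty$.
- **(P2)** $\vartheta_k\to0$ and $\|\ell_k\|_*$ converges.

Every convergent sequence $\{\ell_k\}$ satisfies (P2), however slowly it converges.

**Proposition 6** *Let $\{L_k\}\subset\mathcal L$.*

1. *Suppose (P1) or (P2) holds, the $T_i$ are paramonotone, and (1) has a solution. Then in every run of Algorithm 2 with these matrices, the sequences $\{x_i^k\}$ converge weakly to a common solution of (1).*
2. *Suppose (P1) and (P2) both fail. Then there are a solvable problem on $\mathbb R^2$, whose operators are gradients of convex quadratics, and a run with these matrices in which $\{\bar x^k\}$ does not converge. This run has exact resolvents, a constant steplength, and $\nabla\varphi_k\ne0$ for all $k$.*

*Proof.* Appendix A proves the second part. For the first, let $z',z''$ be weak cluster points of $\{\bar x^k\}$ and put $d=z''-z'$. It suffices to show that $\langle\bar x^k,d\rangle$ converges, because then $\|d\|^2=0$ and Proposition 5 gives the conclusion.

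By Proposition 5, there are $w',w''$ with $(z',w'),(z'',w'')\in S_{\rm e}$. The numbers $\langle d,w_i''-w_i'\rangle$ are nonnegative and sum to zero, so they all vanish. Paramonotonicity gives $(z'',w')\in S_{\rm e}$. Proposition 4, applied to $(z'',w')$ and $(z',w')$, shows that $\langle z^k,d\rangle$ converges. It remains to prove convergence of

$$t_k=\langle\bar u^k,d\rangle.$$

For $v\in\mathcal H^n$, write $[v]=(\langle v_i,d\rangle)_{i=1}^n\in\mathbb R^n$. Set

$$b^k=[y^k-w'],\qquad\omega^k=[w^k-w'],\qquad\mu^k=[u^k].$$

Since $b_i^k=a_i^k(z',w')-a_i^k(z'',w')$, Proposition 4 gives $\sum_k\gamma_k\|b^k\|<\infty$. From (5) and (12),

$$\omega^k=b^k+L_k\mu^k-[\varepsilon^k],\qquad\omega^{k+1}=\omega^k-\gamma_k\Gamma M\mu^k.$$

As $\mathbf 1^\top\omega^k=0$, it follows that

$$\|\omega^{k+1}\|_*^2-\|\omega^k\|_*^2=-2\gamma_k\langle\omega^k,\mu^k\rangle+\|\omega^{k+1}-\omega^k\|_*^2.\tag{19}$$

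Splitting each $u_i^k$ into components parallel and orthogonal to $d$ shows that $0\le\langle\mu^k,L_k\mu^k\rangle\le\|d\|^2Q_k$. With (6), this gives

$$|\langle\omega^k,\mu^k\rangle|\le\|b^k\|\|\mu^k\|+(1+\sigma)\|d\|^2Q_k.$$

The sequence $\{\mu^k\}$ is bounded, so (14) and Proposition 4 make the right side of (19) absolutely summable. Hence $\|\omega^k\|_*$ converges to some $r\ge0$. Also, by (15) and the summability of $\|b^k\|$,

$$\sum_k\|\omega^k-t_k\ell_k\|^2<\infty.\tag{20}$$

In particular, $|t_k|\,\|\ell_k\|_*\to r$. If $r=0$, Lemma 2 gives $t_k\to0$.

Suppose $r>0$, so that $|t_k|$ is eventually bounded away from zero. Then (15) gives $\sum_ks_k<\infty$. By (20) and Proposition 4, the vectors $t_{k+1}\ell_{k+1}-t_k\ell_k$ are square summable. Their norms are at least $|t_k|\|\ell_k\|\sin\vartheta_k$, so $\sum_k\sin^2\vartheta_k<\infty$.

Thus (P1) fails, so (P2) holds and $|t_k|$ converges. If $\vartheta_k\le\pi/2$ and $t_kt_{k+1}<0$, then $\|t_{k+1}\ell_{k+1}-t_k\ell_k\|\ge|t_k|\|\ell_k\|$. This can happen only finitely often. So the sign of $t_k$ is eventually constant, and $t_k$ converges. □

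## 5 Sharpness and special cases

### 5.1 Necessity of the matrix condition

**Proposition 7** *Let $L$ be any coupling matrix. Consider the iteration (5), (12), (13) with $L_k=L$ and $\varepsilon^k=0$. The following are equivalent:*

1. *For every solvable problem (1) and every $p^0\in V$, the sequences $\{x_i^k\}$ converge weakly to a solution.*
2. *$\operatorname{sym}L\succeq\zeta M$ for some $\zeta>0$.*

*Proof.* A constant matrix satisfies (C3), so the second statement implies the first by Proposition 5.

Suppose the second statement fails, and put $B=\operatorname{sym}L$. We claim that some $u\in\mathbb R^n\setminus\mathbb R\mathbf 1$ has $\langle u,Bu\rangle=0$. If $B\succeq0$, this holds because $\ker B\subseteq\mathbb R\mathbf 1$ would imply the second statement. Otherwise, since $B$ has positive diagonal, its quadratic form is indefinite on some plane. It then vanishes on two distinct lines, at least one of which is not $\mathbb R\mathbf 1$.

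Take $\mathcal H=\mathbb R$, $p^0=0$, and $T_i(x)=c_i(x-u_i)-(Lu)_i$ with $c_i>0$. The unique solution of (1) is

$$\frac{\sum_i\big(c_iu_i+(Lu)_i\big)}{\sum_ic_i}.$$

This is continuous in $(c_1,\dots,c_n)$, and it tends to $u_i$ when $c_i$ alone tends to infinity. It therefore takes infinitely many values, and we can choose the $c_i$ so that it differs from $0,u_1,\dots,u_n$.

Now (5) gives $x^0=u$ and $y^0=-Lu$, so $\varphi_0(p^0)=0$ and $\nabla\varphi_0\ne0$. The steplength (13) is zero. Every iteration repeats the first, and none of $z^k,x_1^k,\dots,x_n^k$ is a solution. □

### 5.2 Convergent matrices do not suffice in general

**Proposition 8** *Let $n=3$, $\eta=1$ and $\Gamma=I$. There are monotone linear maps $T_1,T_2,T_3$ on $\mathbb R^3$, and matrices satisfying (3) with $s_k=0$ and $\|L_k-L_\infty\|=O(k^{-1/2})$, for which some run of Algorithm 2 has a nonconvergent sequence $\{\bar x^k\}$. This run has exact resolvents, steplengths of the form (13), and $\nabla\varphi_k\ne0$ for all $k$.*

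Appendix B gives the proof. Thus square summability in (C3) cannot be replaced by $g_k=O(k^{-1/2})$, and paramonotonicity cannot be dropped from Proposition 6.

### 5.3 The Douglas–Rachford, Ryu and Malitsky–Tam methods

Let $B$ and $G$ be symmetric positive semidefinite matrices with kernel $\mathbb R\mathbf 1$. Let $L$ be the lower triangular matrix with $\operatorname{sym}L=B$. For $r^0\in W$ and $\gamma>0$ with $\gamma G\preceq\overline\rho B$, consider

$$r^k\in T(x^k)+Lx^k,\qquad r^{k+1}=r^k-\gamma Gx^k.\tag{21}$$

This is the matrix form of resolvent splitting studied in [1, 23]. It includes the following methods.

| Method | $B$ | $G$ | Range of $\gamma$ |
|---|---|---|---|
| Douglas–Rachford [16], $n=2$ | Laplacian of one edge | the same | $(0,2)$ |
| Ryu [21], $n=3$ | half the triangle Laplacian | Laplacian of the star centered at vertex 3 | $(0,1)$ |
| Malitsky–Tam [20], $n\ge3$ | half the cycle Laplacian | path Laplacian | $(0,1)$ |

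We show that (21) is a run of Algorithm 2. Here $s=\mathbf 1^\top\ell=0$. Choose $\eta>0$ so small that

$$\Gamma=G-\eta\ell\ell^\top+\tfrac1n\mathbf 1\mathbf 1^\top$$

is positive definite. With exact evaluation, (9) gives $\mathbf 1^\top y^k=\ell^\top x^k$. Hence

$$\varphi_k(p^k)=\langle x^k,Bx^k\rangle,\qquad\|\nabla\varphi_k\|_*^2=\langle x^k,Gx^k\rangle,$$

so $\gamma_k=\gamma$ satisfies (11). Starting from $p^0=(0,r^0)$ and setting $r^k=w^k+\ell z^k$ turns (5) and (12) into (21). Proposition 5 thus recovers the known weak convergence of the resolvent outputs of these methods, first proved for Douglas–Rachford splitting by Svaiter [22].

The new feature is that, by storing $z^k$ and $w^k$ separately, Algorithm 2 may change the matrix at every iteration. For example, let $n\ge3$ and run the Malitsky–Tam sweep in an arbitrary order $\pi_k$, with a stepsize $\lambda_k$ in a fixed compact subset of $(0,\infty)$. Then (3) holds, $s_k=0$, and

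$$\ell_k=\lambda_k^{-1}\big(\mathbf e_{\pi_k(1)}-\mathbf e_{\pi_k(n)}\big),$$

where $\mathbf e_i$ is the $i$th coordinate vector. For solvable problems we obtain:

- With no further restriction, the residuals are square summable and all weak cluster points of the outputs are solutions.
- If the stepsize and the first and last operators are fixed, the outputs converge weakly under arbitrary reshuffling of the other operators.
- If the operators are paramonotone and the set $\{\pi_k(1),\pi_k(n)\}$ changes infinitely often, then (P1) holds. The primal outputs then converge weakly even if the stepsizes oscillate forever.

## 6 Conclusions and future research

Projective splitting does not need positive definite coupling matrices. They may degenerate along the consensus direction, and for a constant matrix no other degeneracy is compatible with solving every problem. When the matrices vary within the class (3), conditions on their row sums guarantee convergence, and for paramonotone operators we have found the exact condition for the primal outputs.

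For general monotone operators, (C1)–(C3) are only sufficient, and an exact criterion remains open. We have also not treated linear compositions, forward steps or asynchronous evaluation. It would be useful to combine these with semidefinite couplings, and to test whether adaptive choices of $L_k$ help in practice.

## A Linear runs and the second part of Proposition 6

Both counterexamples use monotone linear operators in finite dimension, exact resolvents, and a constant steplength $\gamma\le\overline\rho\xi$. We begin with three facts about such runs.

First, $\nabla\varphi_k$ is a linear function of $p^k$, with norm at most $C$ by Lemma 2 and (5). We fix $\gamma$ so small that every map $p^k\mapsto p^{k+1}$ is invertible. We may then prescribe $p^{k_0}$ at any index $k_0$.

Second, $0\in S_{\rm e}$. So if $\|p^{k_0}\|_*\le1$, Proposition 4 gives

$$\|p^k\|_*\le1\quad(k\ge k_0),\qquad\sum_{k\ge k_0}Q_k\le\frac1{\gamma(2-\overline\rho)}.\tag{22}$$

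Third, we can ensure $\nabla\varphi_k\ne0$ for all $k$ by appending one real coordinate on which every $T_i$ is the identity. Since $\gamma$ is constant, the old and new coordinates evolve independently. The new component of $\nabla\varphi_k$ vanishes only if the new component of $w^k+\ell_kz^k$ does. By invertibility, this confines the new initial data to a proper subspace for each $k$. We choose initial data outside these countably many subspaces. It therefore suffices to construct the examples in dimensions one and two.

**Lemma 9** *Let $\{p^k\}_{k\ge k_0}$ be a bounded sequence and $\{v_k\}_{k\ge k_0}$ unit vectors in a real or complex inner product space, with the inner product linear in its first argument. Put*

$$c_k=\langle p^k,v_k\rangle,\qquad r^k=p^k-c_kv_k,\qquad\Theta_k=\prod_{j=k_0}^{k-1}\langle v_{j+1},v_j\rangle.$$

*If*

$$\sum_{k\ge k_0}\Big(|\langle p^{k+1}-p^k,v_k\rangle|+\|r^{k+1}\|\,\|v_{k+1}-v_k\|\Big)<|c_{k_0}|,\tag{23}$$

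*then $c_k\Theta_k$ and $|\Theta_k|$ both converge to nonzero limits.*

*Proof.* Computing $\langle p^{k+1},v_k\rangle$ in two ways, and using $r^{k+1}\perp v_{k+1}$, gives

$$c_k+\langle p^{k+1}-p^k,v_k\rangle=c_{k+1}\langle v_{k+1},v_k\rangle+\langle r^{k+1},v_k-v_{k+1}\rangle.$$

Multiply by $\Theta_k$, whose modulus is at most 1. By (23), the total variation of $c_k\Theta_k$ is less than the modulus of its first term, so it has a nonzero limit. The nonincreasing sequence $|\Theta_k|$ cannot tend to zero, because $c_k$ is bounded. □

*Proof of Proposition 6, second part.* Take $\mathcal H=\mathbb R$, $T_i=0$ and $z^0=0$. Then $y^k=0$ and $z^k=0$ for all $k$.

Since (P1) fails, $\sum_ks_k<\infty$ and $\sum_k\sin^2\vartheta_k<\infty$. Choose signs $\chi_k=\pm1$ so that successive vectors $\chi_k\ell_k$ make an angle of at most $\pi/2$, and put $v_k=\chi_k\ell_k/\|\ell_k\|_*$. Then

$$\|v_{k+1}-v_k\|_*\le C\sin\vartheta_k,\qquad v_k-Mv_k\to0.$$

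Prescribe $w^{k_0}=Mv_{k_0}$, and apply Lemma 9 to $\{w^k\}$ in $(\mathbb R^n,\langle\cdot,\cdot\rangle_*)$. As $M$ is an orthogonal projector for this inner product, $\|w^{k_0}\|_*\le1$, and $c_{k_0}\to1$ as $k_0\to\infty$. By (8), (9) and (12),

$$\|r^k\|_*\le C\sqrt{Q_k},\qquad|\langle w^{k+1}-w^k,v_k\rangle_*|=\gamma|v_k^\top Mx^k|\le C\gamma\sqrt{s_kQ_k}.$$

By (22) and the Cauchy–Schwarz inequality, the left side of (23) tends to zero as $k_0\to\infty$.

Fix $k_0$ so large that (23) holds and all factors of $\Theta_k$ are positive. Lemma 9 gives $c_k\to c\ne0$. Since $w^k-\ell_k\bar u^k\to0$ by (15),

$$\bar x^k=\bar u^k=\frac{c\,\chi_k}{\|\ell_k\|_*}+o(1).$$

If $\{\bar x^k\}$ converged, then $\|\ell_k\|_*$ would converge and $\chi_k$ would be eventually constant. The latter gives $\vartheta_k\le\pi/2$ eventually, and hence $\vartheta_k\to0$. This is (P2), contrary to assumption. Appending the extra coordinate makes each $T_i$ the gradient of $(x',x'')\mapsto\frac12(x'')^2$. □

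## B Proof of Proposition 8

The construction is a discrete version of the geometric phase [7]. The iterates follow a slowly moving complex line and accumulate an unbounded rotation within it.

*Proof.* For $a,b\in[\frac12,2]$, let

$$L(a,b)=\begin{bmatrix}1+a&0&0\\-2a&a+b&0\\-2&-2b&1+b\end{bmatrix}.$$

Its symmetric part is the Laplacian of a triangle with edge weights $a,b,1$, so it dominates $\frac32M$. We have $s=0$ and $\ell=(1+a,\,b-a,\,-1-b)$. Hence every real $\ell\perp\mathbf 1$ near $h=(2,0,-2)$ is the row-sum vector of one such matrix, which depends affinely on $\ell$.

Identify $\mathbb R^2$ with $\mathbb C$. Put $\kappa=(1,-2,1)$ and $T_j(x)=\mathrm i\kappa_jx$. These maps are skew, hence monotone. We give $V\subset\mathbb C^4$ its Hermitian inner product, and define

$$q=(1,\mathrm i\kappa),\qquad f(\ell)=(1,-\ell).$$

Let $P$ be the orthogonal projector of $V$ onto the two-dimensional complex space $X=V\cap q^\perp$.

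The definition of the $T_j$ gives $\mathbf 1^\top y^k=\mathrm i\kappa^\top Mx^k$, and (9) gives $\mathbf 1^\top y^k=\ell_k^\top Mx^k$. These identities say that

$$\nabla\varphi_k\perp q,\qquad\nabla\varphi_k\perp f(\ell_k).\tag{24}$$

Also, by (8),

$$\|p^k-\bar x^kq+\bar u^kf(\ell_k)\|\le C\sqrt{Q_k}.\tag{25}$$

We next describe the complex lines spanned by $Pf(\ell)=-P(0,\ell+\mathrm i\kappa)$. The projector $P$ maps $\{0\}\times W$ isomorphically onto $X$, and $h,\kappa$ form a basis of $W$. For $\ell=t_1h+t_2\kappa$ with $(t_1,t_2)\in\mathbb R^2$ near $(1,0)$, the vector $\ell+\mathrm i\kappa$ is a multiple of

$$h+\frac{t_2+\mathrm i}{t_1}\,\kappa.$$

The map $(t_1,t_2)\mapsto(t_2+\mathrm i)/t_1$ is a local diffeomorphism from $\mathbb R^2$ to $\mathbb C$ at $(1,0)$. Thus $\ell$ smoothly parametrizes all complex lines in $X$ near $\mathbb CPf(h)$.

Choose an orthonormal basis $f_0,f_1$ of $X$ with $f_0\in\mathbb CPf(h)$. For small $\tau\in\mathbb C$, there is then a real vector $\ell(\tau)=h+O(|\tau|)$, orthogonal to $\mathbf 1$, such that $Pf(\ell(\tau))$ spans the same line as

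$$v(\tau)=\frac{f_0+\tau f_1}{\sqrt{1+|\tau|^2}}.$$

For $k\ge3$, set

$$\tau_k=k^{-1/2}\exp\Big(\mathrm i\sum_{j=2}^{k-1}\frac1{\log j}\Big),\qquad v_k=v(\tau_k).$$

Direct calculation gives

$$\|v_{k+1}-v_k\|^2=O\Big(\frac1{k\log^2k}\Big),\qquad\arg\langle v_{k+1},v_k\rangle=\arg(1+\tau_{k+1}\overline{\tau_k})\sim\frac1{k\log k}.\tag{26}$$

For a large $k_0$, use the row sums $\ell_k=\ell(\tau_k)$ when $k\ge k_0$, and $\ell_k=h$ before that. Then $\|L_k-L(1,1)\|=O(k^{-1/2})$. Prescribe $p^{k_0}=v_{k_0}$.

By (24), for $k\ge k_0$ we have $p^k\in X$ and $\langle p^{k+1}-p^k,v_k\rangle=0$. Applying $P$ in (25) gives $\|r^k\|\le C\sqrt{Q_k}$, in the notation of Lemma 9. The first sequence in (26) is summable, so (22) and the Cauchy–Schwarz inequality yield (23) once $k_0$ is large.

Lemma 9 now shows that $c_k\Theta_k$ and $|\Theta_k|$ have nonzero limits. By (26), the argument of $\Theta_k$ tends to infinity with increments tending to zero. Hence $c_k$ does not converge. Since $v_k\to f_0$, neither does $p^k$.

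Finally, $\|q\|^2=7$ and $\langle f(h),q\rangle=1$. Taking the inner product of the vector in (25) with $q$ gives $\bar u^k=7\bar x^k+o(1)$, and therefore

$$p^k=\bar x^k\big(q-7f(h)\big)+o(1).$$

So $\{\bar x^k\}$ does not converge.

Append a coordinate as in Appendix A, so that $\nabla\varphi_k\ne0$ for all $k$. Since $(\operatorname{sym}L_k)\mathbf 1=0$, we have $\varphi_k(p^k)\le\beta\|Mx^k\|^2\le\beta\|\nabla\varphi_k\|_*^2$. The constant steplength $\gamma$ thus has the form (13) with $\rho_k\in[\gamma/\beta,\overline\rho]$. □
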